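# A convergent closure of Mortensen's hierarchy for large disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivatives of the value function along the Mortensen observer satisfy an infinite hierarchy of differential equations. Higher order extended Kalman filters close it by setting the first missing derivative to zero. An example shows that these filters can break down, and fail to converge as the order grows, even if the value function is analytic and uniformly convex. An explicit linear closure with the same unknowns is then analyzed. For real analytic systems with a twice continuously differentiable value function, a continuous nondegenerate observer and optimal dynamics of linear growth, it converges geometrically on every finite horizon. The disturbances need not be small. Under additional boundedness and exponential stability assumptions, periodic resets make the convergence uniform on $[0,\infty)$. If the value function is regular only near the optimal trajectories, a variant with decreasing order converges on finite horizons. Analyticity cannot be replaced by smoothness.

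## 1. Introduction

We study state estimation for the disturbed system

$$
\dot x=f(x)+Gv,\qquad x(0)=x_0+\eta,\qquad y=h(x)+\mu, \tag{1.1}
$$

with state $x(t)\in\mathbb R^n$, output $y(t)\in\mathbb R^p$ and unknown deterministic disturbances $\eta,v,\mu$. Given symmetric positive definite weights $\Gamma,R,Q$, the least energy that explains the output by a trajectory ending in $\xi$ is

$$
V(t,\xi)=\inf\Big\{\tfrac12\|x(0)-x_0\|_\Gamma^2+\tfrac12\int_0^t\|v\|_R^2+\|y-h(x)\|_Q^2\,ds\ :\ \dot x=f(x)+Gv,\ x(t)=\xi\Big\}.
$$

With $B=GR^{-1}G^\top$, the associated Hamilton-Jacobi-Bellman (HJB) equation is

$$
\partial_tV+H(t,\xi,\nabla V)=0,\qquad H(t,\xi,q)=q\cdot f(\xi)+\tfrac12q\cdot Bq-\tfrac12(y(t)-h(\xi))\cdot Q(y(t)-h(\xi)). \tag{1.2}
$$

The Mortensen observer [13] is $\hat x_{\rm M}(t)=\arg\min V(t,\cdot)$. If $V$ is regular and $\Pi(t)=\nabla^2V(t,\hat x_{\rm M}(t))$ is invertible, then

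$$
\dot{\hat x}_{\rm M}=f(\hat x_{\rm M})+\Pi^{-1}J_h(\hat x_{\rm M})^\top Q\,(y-h(\hat x_{\rm M})),
$$

where $J_h$ is the Jacobian of $h$. The evolution of $\Pi$ involves the third derivative of $V$, that of the third involves the fourth, and so on. This is the *closure problem* of [13]. One has to supply the derivative of order $k+1$ from the lower ones, and would like to recover $\hat x_{\rm M}$ as $k\to\infty$.

The observer was put on a rigorous footing by Fleming [5]. Breiten and Schröder [4] proved well-posedness of the observer equation for quadratic systems and small disturbances on a finite horizon. Methods that approximate $V$ on a region of the state space, such as [2, 6], bypass the hierarchy. Taylor approximations were proposed by Krener [10] in discrete time. Breiten, Ramme and Schröder [3] derived the continuous-time hierarchy to all orders and closed it by discarding the derivative of order $k+1$. They call the result the higher order extended Kalman filter, HOEKF-$k$. Their experiments suggest local convergence, but also show an apparent blow-up for $k=3$. They leave existence, convergence and error bounds open. Related finite-dimensional approximations in stochastic filtering, see [11, 15], are justified in small noise limits.

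For large disturbances there is a basic obstruction. The innovation moves the expansion point relative to the optimal trajectories, so the hierarchy has to continue $V$ analytically. Re-expanding a Taylor polynomial at a new point reproduces the same polynomial, and therefore never gets beyond the original disc of convergence.

We truncate instead in the variables $w_i=\tanh(\delta(\xi_i-\hat x_i))$, and let $\delta$ grow exponentially in time. The discs are thereby replaced by long, thin ovals around the real axis. Only the equation of highest order changes. For instance, for $n=1$ and $k=4$ the closure $P_5=0$ becomes $P_5=-20\delta^2P_3$, where $P_j$ approximates the $j$-th derivative of $V$. The closed hierarchy is then a Galerkin method on a shrinking complex domain which no characteristic enters, and this gives a stability estimate whose growth rate does not depend on $k$.

The contributions are the following.

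- For analytic systems with a globally $C^2$ value function, a continuous nondegenerate observer and optimal dynamics of linear growth, the new filters exist for large $k$ and converge geometrically on $[0,T]$. Neither $T$ nor the disturbances need be small. One choice of $\delta$ works for all such systems and outputs, with error $\exp(-k^{1-o(1)})$ (Theorem 3.4).
- Under uniform bounds and exponential stability of the optimal trajectories, periodic resets give geometric convergence uniformly on $[0,\infty)$, for bounded persistent disturbances of any size (Theorem 3.5).
- If $V$ is $C^2$ only near the optimal trajectories, a variant with decreasing order converges geometrically on $[0,T]$, without growth conditions (Theorem 3.6).
- There is a system satisfying all these assumptions for which HOEKF-$k$ does not converge, and breaks down for infinitely many $k$ (Theorem 4.1). For a $C^\infty$ variant of it, no locally Lipschitz closure converges for all outputs (Proposition 4.2).

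Several ingredients are classical. Re-expansion in a conformal variable is an old device of analytic continuation. Zhu et al. [17] recently applied it, in the time variable, to Carleman linearization. Closure by orthogonal projection goes back to Grad [7], and shrinking complex domains are standard in Cauchy-Kovalevskaya theory [14]. The decreasing order in Theorem 3.6 follows Henrici's continuation algorithm [9]. To our knowledge, no closure of Mortensen's hierarchy was previously known to converge for large disturbances.

## 2. Some results from complex analysis

### 2.1. Basic notions and preliminaries

We write $|\cdot|$ for the maximum norm on $\mathbb C^n$ and the induced matrix norm, $|\alpha|$ for the order of a multi-index, and $z\cdot z'=\sum z_iz_i'$. Scalar functions act on vectors componentwise. The unit polydisc is $\mathbb D^n$, and

$$
U(\rho,\sigma)=\{\xi\in\mathbb C^n:\ |\operatorname{Re}\xi|<\rho,\ |\operatorname{Im}\xi|<\sigma\}.
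$$

Let $g$ be analytic near $x\in\mathbb R^n$, let $g_2$ be its quadratic Taylor polynomial at $x$, and let $\delta>0$ and $k\ge2$. Expand $g-g_2=\sum c_\alpha w^\alpha$ in $w=\tanh(\delta(\xi-x))$ and set

$$
\mathcal E_k^{\delta,x}g=g_2+\sum_{|\alpha|\le k}c_\alpha w^\alpha .
$$

This function is holomorphic for $|\operatorname{Im}\xi|<\pi/(4\delta)$. It has the same derivatives as $g$ at $x$ up to order $k$, and depends linearly on these alone.

Its higher derivatives are described by the rescaled Mittag-Leffler polynomials [1],

$$
m_0=1,\qquad m_1(s)=s,\qquad m_{j+1}(s)=s\,m_j(s)+j(j-1)\delta^2m_{j-1}(s).
$$

For a family of numbers $P=(P_\beta)$, define $m_\alpha^\delta[P]$ by expanding $\prod_im_{\alpha_i}(s_i)$ and replacing $s^\beta$ by $P_\beta$ if $|\beta|\ge3$, and by $0$ otherwise. The $m_j$ are monic. Hence, for $|\alpha|\ge3$, the equation $m^\delta_\alpha[P]=0$ expresses $P_\alpha$ through entries of lower order.

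**Lemma 2.1.** *The derivatives $P_\beta=\partial^\beta(\mathcal E_k^{\delta,x}g)(x)$ satisfy $m^\delta_\alpha[P]=0$ for all $|\alpha|>k$.*

*Proof.* The function $\phi(w)=\exp(s\operatorname{artanh}(w)/\delta)$ solves $\delta(1-w^2)\phi'=s\phi$. Comparing coefficients gives $\phi=\sum_j m_j(s)w^j/(\delta^jj!)$. Thus, for $F(\xi)=e^{s\cdot(\xi-x)}$, the coefficient of $w^\alpha$ in $F$ is

$$
\frac1{\delta^{|\alpha|}\alpha!}\Big(\prod_im_{\alpha_i}(\partial_i)F\Big)(x).
$$

The finite jets of exponentials span all finite jets, so this formula holds for every analytic $F$. Apply it to $F=\mathcal E_k^{\delta,x}g-g_2$. ∎

We also need a tail estimate. Let $0<\epsilon\le1$, let $g$ be holomorphic on $(1+\epsilon)\mathbb D^n$ with $|g-g(0)|\le N$, and let $Y$ be the sum of its terms of degree greater than $k$. Then

$$
|\nabla Y|\le 8N\epsilon^{-2}e^{-k\epsilon/4}\quad\text{on }\overline{\mathbb D}{}^n. \tag{2.1}
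$$

Indeed, by Cauchy's estimate on complex lines, the homogeneous part of degree $j\ge1$ is bounded by $N(1-\epsilon/4)^j$ on $(1+\epsilon/2)\mathbb D^n$. Summation and a second Cauchy estimate give (2.1).

### 2.2. Shrinking ovals

For $\zeta=a+i\varphi$ with $|\varphi|<\pi/4$, put

$$
\psi(\zeta)=\log\cosh2a-\log\cos2\varphi .
$$

Then $|\tanh\zeta|^2=\tanh(\psi(\zeta)/2)$. For $\ell>0$ define the product of ovals

$$
\mathcal O(\delta,\ell)=\{z\in\mathbb C^n:\ |\operatorname{Im}z|<\pi/(4\delta),\ \psi(\delta z_i)<2\delta\ell\ \text{ for all } i\}.
$$

With $r=\sqrt{\tanh(\delta\ell)}$, the map $z\mapsto\tanh(\delta z)/r$ is a biholomorphism from $\mathcal O(\delta,\ell)$ onto $\mathbb D^n$. From $2|a|-\log2\le\log\cosh2a\le2|a|$ we obtain

$$
U\big(\ell-\tfrac1\delta,\tfrac1{3\delta}\big)\subset\mathcal O(\delta,\ell)\subset U\big(\ell+\tfrac1\delta,\tfrac1\delta\big). \tag{2.2}
$$

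The next lemma says when a moving point cannot enter a shrinking oval. The rate $\kappa$ at which the oval gets thinner does not appear in the condition on its length $\ell$. This will allow us to choose $\ell$ first and $\kappa$ afterwards.

**Lemma 2.2.** *Let $\dot\delta=\kappa\delta$ and $\delta\ge\kappa>0$. Suppose that $z(\cdot)\in\mathbb C$ and $\ell(\cdot)$ are differentiable at a time at which*

$$
\psi(\delta z)=2\delta\ell,\qquad|\operatorname{Im}\dot z|\le\frac\kappa{4\delta},\qquad-\dot\ell\ge|\operatorname{Re}\dot z|+\tfrac12 .
$$

*Then $\frac d{dt}\big(\psi(\delta z)-2\delta\ell\big)\ge0$ at that time.*

*Proof.* With $\delta z=a+i\varphi$,

$$
\tfrac d{dt}\psi(\delta z)=2\tanh(2a)\,(\kappa a+\delta\operatorname{Re}\dot z)+2\tan(2\varphi)\,(\kappa\varphi+\delta\operatorname{Im}\dot z).
$$

Monotonicity of $\tanh$ gives $2a\tanh2a\ge\log\cosh2a$. Convexity of $\tan$ on $[0,\pi/2)$ gives $\varphi\tan2\varphi\ge-\log\cos2\varphi$. Therefore

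$$
\tfrac d{dt}\psi(\delta z)\ge\kappa\psi(\delta z)+\kappa|\tan2\varphi|\big(|\varphi|-\tfrac12\big)-2\delta|\operatorname{Re}\dot z| .
$$

Since $\tan1<2$, the middle term is at least $-\kappa\ge-\delta$. Now subtract $\frac d{dt}(2\delta\ell)=\kappa\psi(\delta z)+2\delta\dot\ell$. ∎

## 3. Higher order Kalman filters with conformal closure

Fix $k\ge2$. The unknowns are $\hat x(t)\in\mathbb R^n$ and real numbers $P_\alpha(t)$, $2\le|\alpha|\le k$, which approximate $\partial^\alpha V(t,\hat x_{\rm M}(t))$. We put $P_\alpha=0$ for $|\alpha|=1$ and write $\mathbf P_2$ for the matrix of second order entries. The hierarchy of [3] reads

$$
\begin{aligned}
\dot{\hat x}&=f(\hat x)+u,\qquad u=\mathbf P_2^{-1}J_h(\hat x)^\top Q(y-h(\hat x)),\\
\dot P_\alpha&=\partial^\alpha_\xi\big[\dot{\hat x}\cdot\nabla F-H(t,\xi,\nabla F)\big]_{\xi=\hat x},\qquad2\le|\alpha|\le k,
\end{aligned} \tag{3.1}
$$

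with $\hat x(0)=x_0$, $\mathbf P_2(0)=\Gamma$ and $P_\alpha(0)=0$ for $|\alpha|\ge3$. Here $F(t,\cdot)$ is any smooth function with $\partial^\alpha F(t,\hat x)=P_\alpha$ for $1\le|\alpha|\le k+1$. Solutions are absolutely continuous, with $\mathbf P_2$ invertible. The first line of (3.1) is equivalent to the second line for $|\alpha|=1$.

The entries of order $k+1$ occur only for $|\alpha|=k$, through the term $+\sum_iu_iP_{\alpha+e_i}$. (This is the sign obtained in the proof of [3, Theorem 3.3].) HOEKF-$k$ sets them to zero. We define the **conformal filter of order $k$** by (3.1) and

$$
m_\alpha^{\delta(t)}[P]=0\quad\text{for }|\alpha|=k+1,\qquad\delta(t)=\kappa e^{\kappa(t-t_0)}, \tag{3.2}
$$

where $\kappa>0$ is a parameter and $t_0$ is the starting time. Its estimate is denoted by $\hat x_k$.

For $k=2,3$ this filter coincides with HOEKF-$k$. For linear systems it reduces to the Kalman filter for every $k$, since the entries of order at least three then remain zero.

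Let $b=f+B\nabla V$, and let $\Phi_{s,t}(\xi)$, $s\le t$, be the value at time $s$ of the solution of $\dot x=b(s,x)$, $x(t)=\xi$. These curves are the optimal trajectories. Apart from analyticity, the first assumption is a localized form of the regularity hypotheses in [3].

**Assumption 3.1.** The maps $f,h$ are real analytic on $\mathbb R^n$, and $y\in L^2(0,T;\mathbb R^p)$. There is a relatively open set $\mathcal G\subset[0,T]\times\mathbb R^n$ such that:

(i) $V$, $\nabla V$, $\nabla^2V$ are continuous on $\mathcal G$, and (1.2) holds there in time-integrated form.

(ii) For every $t$, the minimizer $\hat x_{\rm M}(t)$ exists and is unique, and $s\mapsto\Phi_{s,t}(\hat x_{\rm M}(t))$ exists on $[0,t]$ with graph in $\mathcal G$.

(iii) The curve $\hat x_{\rm M}$ is continuous and $\Pi(t)$ is positive definite for every $t$.

**Assumption 3.2.** Assumption 3.1 holds with $\mathcal G=[0,T]\times\mathbb R^n$, and $|b(t,\xi)|\le\Lambda(1+|\xi|)$ for some $\Lambda$.

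The growth bound is automatic if $f$ and $h$ are globally Lipschitz. In that case Gronwall's lemma shows that the square root of the cost is Lipschitz in $\xi$, uniformly in $v$ and $t\le T$. The same is then true of $\sqrt V$, and so $|\nabla V|\le C\sqrt V\le C'(1+|\xi|)$.

**Assumption 3.3.** Assumption 3.2 holds for every $T$ with the same $\Lambda$. Moreover:

(i) $y$, $\hat x_{\rm M}$ and $\Pi^{-1}$ are bounded on $[0,\infty)$, and $\nabla^2V$ is bounded on $[0,\infty)\times\{|\xi|\le\rho\}$ for every $\rho$.

(ii) There are $M\ge1$ and $\lambda>0$ with $|D\Phi_{s,t}(\xi)|\le Me^{-\lambda(t-s)}$ for all $\xi\in\mathbb R^n$ and $0\le s\le t$.

Condition (ii) says that optimal trajectories forget their endpoint. None of the constants is required to be small. Section 4.1 gives nonlinear systems that satisfy Assumption 3.3 for every bounded output.

**Theorem 3.4.** *Let Assumption 3.2 hold. There is a constant $C$ such that, for $\kappa\ge C$, $D=\exp(C\kappa e^{\kappa T})$ and $k\ge D^3$, the conformal filter has a unique solution on $[0,T]$, and*

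$$
\max_{0\le t\le T}|\hat x_k(t)-\hat x_{\rm M}(t)|\le e^{-k/D}.
$$

*For fixed $\kappa$ and $\alpha$, also $P_\alpha-\partial^\alpha V(\cdot,\hat x_{\rm M})=O(e^{-k/D})$ uniformly on $[0,T]$.*

*With $\kappa=\sqrt{\log\log k}$, a choice independent of the system, the horizon and the output, the filter exists on $[0,T]$ for all large $k$ and its error is at most $\exp(-k^{1-o(1)})$.*

On an infinite horizon we keep $\delta$ bounded by resets. Given $\tau,\delta_*>0$ and $\varepsilon\in(0,1)$, the **filter with resets** follows (3.1) and (3.2) on each interval $[j\tau,(j+1)\tau)$, with $t_0=j\tau$. At the end of the interval it keeps $\hat x$ and all $P_\alpha$ with $|\alpha|\le\varepsilon k$. It recomputes the other entries, in increasing order, from $m_\alpha^{\delta_*}[P]=0$. For $\varepsilon k\ge2$ the estimate and the gain remain continuous.

**Theorem 3.5.** *Let Assumption 3.3 hold. There are $\tau,\delta_*,\kappa,\varepsilon,C>0$ and $\theta\in(0,1)$ such that, for all large $k$, the filter with resets exists on $[0,\infty)$ and*

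$$
\sup_{t\ge0}|\hat x_k(t)-\hat x_{\rm M}(t)|\le C\theta^k .
$$

The third result allows singularities of $V$ away from the optimal trajectories that end on the observer, and dynamics of arbitrary growth.

**Theorem 3.6.** *Let Assumption 3.1 hold. There are $N\in\mathbb N$, $\kappa,C>0$ and $\varepsilon,\theta\in(0,1)$ with the following property. Put $k_0=k$ and $k_{j+1}=\lfloor\varepsilon k_j\rfloor$. On $[jT/N,(j+1)T/N]$ run the conformal filter of order $k_j$ with $t_0=jT/N$, starting from the current values of $\hat x$ and $P_\alpha$, $|\alpha|\le k_j$. For all large $k$ this filter exists on $[0,T]$, and its distance from $\hat x_{\rm M}$ is at most $C\theta^k$.*

**Remark 3.7.** The filter has $\binom{n+k}{n}-1$ unknowns. Under Assumption 3.3, accuracy $\epsilon$ for all times is therefore reached with $O(\log^n(1/\epsilon))$ real state variables and without storing the output.

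**Remark 3.8.** The constants obtained below are very large and are not meant as tuning rules. Analytic continuation along a thin channel is itself badly conditioned [16]. In Theorems 3.5 and 3.6 the parameters depend on the system and the output, but not on $k$.

We prepare the proofs by showing that $V$ is analytic. A *holomorphic solution* of (1.2) is a continuous function $W(t,\xi)$ that is holomorphic in $\xi$, real for real $\xi$, and satisfies (1.2) in time-integrated form.

**Lemma 3.9.** *(a) Under Assumption 3.1 there is $\sigma\in(0,1]$ such that $V$ extends to a holomorphic solution with bounded gradient on the set where $t\in[0,T]$ and $\xi\in\hat x_{\rm M}(t)+U(6\sigma,\sigma)$.*

*(b) Under Assumption 3.2, for each $\rho$ there is $\sigma\in(0,1]$ such that the same holds on $[0,T]\times U(\rho,\sigma)$. Under Assumption 3.3 it holds on $[0,\infty)\times U(\rho,\sigma)$.*

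*Proof.* Consider real endpoints $(t,\xi)$ with $|\xi-\hat x_{\rm M}(t)|$ below a small constant in case (a), and with $|\xi|\le\rho+1$ in case (b). On a finite horizon, continuous dependence shows that the trajectories $\bar x(s)=\Phi_{s,t}(\xi)$ stay in one compact subset of $\mathcal G$. Under Assumption 3.3, the identity $\partial_t\Phi_{s,t}(0)=-D\Phi_{s,t}(0)b(t,0)$ gives

$$
|\Phi_{s,t}(\xi)|\le M\Lambda/\lambda+Me^{-\lambda(t-s)}|\xi| . \tag{3.3}
$$

In all cases $\bar x$, $\bar q=\nabla V(s,\bar x)$ and $S=\nabla^2V(s,\bar x)$ are thus uniformly bounded.

Differentiating (1.2) once shows that $(\bar x,\bar q)$ solves

$$
\dot x=f(x)+Bq,\qquad\dot q=-\nabla_\xi H(s,x,q),\qquad q(0)=\Gamma(x(0)-x_0). \tag{3.4}
$$

The flow of this system transports the graph of $\nabla V$, so its linearization transports the graph of $S$. Hence $\dot S=-\nabla_\xi^2H-J_f^\top S-SJ_f-SBS$. Substituting $x=\bar x+z$ and $q=\bar q+Sz+d$ turns (3.4) into

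$$
\dot z=Az+Bd+N_1,\qquad\dot d=-A^\top d+N_2,\qquad d(0)=0,\qquad A=J_b(s,\bar x).
$$

The remainders $N_1,N_2$ are holomorphic in $(z,d)$ on a fixed ball, and bounded there by $C(1+|y(s)|)\,|(z,d)|^2$.

Prescribe $z(t)=\zeta\in\mathbb C^n$ and put $\Psi(s',s)=D\Phi_{s',s}(\bar x(s))$. The problem becomes

$$
d(s)=\int_0^s\Psi(s',s)^\top N_2\,ds',\qquad z(s)=\Psi(s,t)\zeta-\int_s^t\Psi(s,s')(Bd+N_1)\,ds' .
$$

The kernels are bounded. Their integrals against $1+|y|$ are bounded uniformly in $s$ and $t$, by finiteness of $T$ or by Assumption 3.3. Insert the first equation into the term $Bd$ of the second. The resulting map is a contraction on a small ball in the supremum norm whenever $|\zeta|<\sigma_1$, with $\sigma_1$ independent of $(t,\xi)$. Its fixed point is holomorphic in $\zeta$.

For real $\zeta$ near zero, the optimal trajectory ending in $\xi+\zeta$ yields a fixed point in this ball. Hence $\bar q(t)+S(t)\zeta+d(t)$ is a uniformly bounded holomorphic extension of $\nabla V(t,\xi+\zeta)$ to $|\zeta|<\sigma_1$. These extensions agree on overlaps by the identity theorem, and integration extends $V$. Continuity in $t$ follows from Vitali's theorem, and the integrated equation persists by the identity theorem. ∎

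The central estimate compares the filter with an arbitrary holomorphic solution. For $\gamma>0$ let

$$
\nu(t)=\sup\big\{|f(\xi)+P^{-1}J_h(\xi)^\top Q(y(t)-h(\xi))|:\ \xi\in\mathbb R^n,\ |\xi-\hat x_{\rm M}(t)|\le1,\ P=P^\top\ge\tfrac\gamma4I\big\}.
$$

For bounded $\hat x_{\rm M}$ we have $\nu\le C(1+|y|)$.

**Proposition 3.10.** *Let $\hat x_{\rm M}$ be continuous on $\mathcal I=[t_0,t_1]$, and let $0<\sigma\le1$. Assume:*

*(a) $f,h$ are holomorphic on $U=U(\rho,\sigma)$, $W$ is a holomorphic solution on $\mathcal I\times U$, and $|f|,|\nabla W|\le K$ there.*

*(b) $\nabla^2W(t,\hat x_{\rm M}(t))\ge\gamma I$ on $\mathcal I$.*

*(c) With $b_W=f+B\nabla W$, some absolutely continuous $\ell$ satisfies $\sigma\le\ell\le\rho-|\hat x_{\rm M}|-2\sigma$ and, almost everywhere,*

$$
-\dot\ell\ge1+\nu+\max\{|b_W(t,\xi)|:\ \xi\in\mathbb R^n,\ |\xi-\hat x_{\rm M}|\le\ell+\sigma\}.
$$

*Then there is $C\ge1$, depending only on $n,B,\rho,\sigma,K,\gamma$, with the following property. Let $\kappa\ge C$, $\bar\delta=\delta(t_1)$, $D=e^{C\bar\delta}$ and $k\ge D^3$. Suppose that $\Delta:=\max_{\mathcal I}|\nabla W(t,\hat x_{\rm M}(t))|\le1/C$, and that the initial data at $t_0$ satisfy*

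$$
|\hat x-\hat x_{\rm M}|\le1/C,\qquad|P_\alpha-\partial^\alpha W(t_0,\hat x)|\le\alpha!\,C^{-k}\quad(1\le|\alpha|\le k). \tag{3.5}
$$

*Then (3.1), (3.2) has a unique solution on $\mathcal I$, and*

$$
|\hat x-\hat x_{\rm M}|\le C\Delta+e^{-k/D},\qquad|P_\alpha-\partial^\alpha W(t,\hat x)|\le\alpha!\,(8\bar\delta)^{|\alpha|}e^{-k/D}\quad(1\le|\alpha|\le k). \tag{3.6}
$$

*Proof.* Below, $c$ denotes constants with the stated dependence, and $D_0$ denotes quantities of the form $e^{c\bar\delta}$. Both may increase from line to line.

By Cauchy's estimates, $|J_{b_W}|\le L$ on $\overline{U(\rho-\sigma,\sigma/2)}$ for some $L$. There is also $\sigma_0\in(0,\sigma/2]$ such that $\nabla^2W\ge\frac\gamma2I$ at real points with $|\xi-\hat x_{\rm M}|\le\sigma_0$. We require $\kappa\ge\max(4L,4/\sigma)$.

*Step 1: The error polynomial.* A unique local solution exists by Carathéodory's theorem. By Lemma 2.1 and (3.2), we may take in (3.1)

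$$
F=\mathcal E_k^{\delta,\hat x}\Big(\sum_{2\le|\alpha|\le k}P_\alpha(\xi-\hat x)^\alpha/\alpha!\Big).
$$

Let $F_2$ be its quadratic Taylor polynomial at $\hat x$, and let $E=F-W$. Introduce the chart

$$
\chi(t,\omega)=\hat x+\delta^{-1}\operatorname{artanh}(r\omega),\qquad r=\sqrt{\tanh(\delta\ell)}>\tfrac12,
$$

which maps $\mathbb D^n$ onto $\hat x+\mathcal O(\delta,\ell)$. Write

$$
E\circ\chi=E(t,\hat x)+Z+Y,
$$

where $Z$ contains the monomials in $\omega$ of degrees $1,\dots,k$, and $Y$ those of higher degree. Since $(F-F_2)\circ\chi$ is a polynomial of degree at most $k$, the function $Y$ is the tail of $(F_2-W)\circ\chi$.

Let $\|\cdot\|$ be the $L^2$ norm for normalized Lebesgue measure on $\mathbb D^n$. The monomials are orthogonal, with $\|\omega^\alpha\|^2=\prod_i(\alpha_i+1)^{-1}$. Estimating coefficient by coefficient gives

$$
|\nabla Z|\le(k+1)^{2n+1}\|Z\|\quad\text{on }\overline{\mathbb D}{}^n. \tag{3.7}
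$$

The inverse chart maps $|\xi-\hat x|\le1/(8\delta)$ into $|\omega|\le\frac12$, where $|Z|\le2^n\|Z\|$ by the mean value inequality. The functions $E$ and $Z\circ\chi^{-1}$ have the same derivatives of orders $1,\dots,k$ at $\hat x$. Thus

$$
|P_\alpha-\partial^\alpha W(t,\hat x)|\le\alpha!\,2^n(8\delta)^{|\alpha|}\|Z\|,\qquad1\le|\alpha|\le k. \tag{3.8}
$$

Let $E_k$ be the Taylor polynomial of $E$ at $\hat x$ of degree $k$, without its constant term. Then $Z$ is an orthogonal projection of $E_k\circ\chi$. Hence (3.5) gives

$$
\|Z(t_0)\|\le(k+1)^n(\rho+1)^kC^{-k}\le e^{-k}
$$

for large $C$. Enlarging $C$ if necessary, the inequalities

$$
|\hat x-\hat x_{\rm M}|<\sigma_0,\qquad-\tfrac\gamma4I<\mathbf P_2-\nabla^2W(t,\hat x)<\tfrac\gamma4I,\qquad\|Z\|<(k+1)^{-4n-2} \tag{3.9}
$$

hold at $t_0$. We work on the maximal interval on which the solution exists and satisfies (3.9). There $\frac\gamma4I\le\mathbf P_2\le cI$ and $|\dot{\hat x}|\le\nu$.

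*Step 2: The Galerkin identity.* By the chain rule, (3.1) says that the derivatives of orders $1,\dots,k$ of $\partial_tF+H(t,\xi,\nabla F)$ vanish at $\hat x$. Subtracting the equation for $W$, the same is true of

$$
\partial_tE+b_W\cdot\nabla E+\tfrac12\nabla E\cdot B\nabla E .
$$

This property is preserved under composition with $\chi$. Put $z=\chi-\hat x$ and

$$
\mathcal J=\operatorname{diag}\Big(\frac{\delta(1-r^2\omega_i^2)}r\Big),\qquad X=\mathcal J\big(\kappa z+b_W\circ\chi-\dot{\hat x}\big)-\frac{\dot r}r\,\omega .
$$

Thus $X$ is the velocity, in the coordinates $\omega$, of a curve with $\dot\xi=b_W(t,\xi)$. Orthogonality of the monomials yields, for almost every $t$,

$$
\big\langle\dot Z+X\cdot\nabla(Z+Y)+\tfrac12\nabla(Z+Y)\cdot\mathcal JB\mathcal J\,\nabla(Z+Y),\ Z\big\rangle=0. \tag{3.10}
$$

The next step shows that all functions here are holomorphic near $\overline{\mathbb D}{}^n$.

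*Step 3: Bounds on $X$ and $Y$.* By (2.2), every point $\xi$ of the larger domain $\hat x+\mathcal O(\delta,\ell+1/\delta)$ satisfies

$$
|\operatorname{Re}\xi-\hat x_{\rm M}|\le\ell+\sigma,\qquad|\operatorname{Re}\xi|\le\rho-\sigma,\qquad|\operatorname{Im}\xi|\le1/\delta\le\sigma/4. \tag{3.11}
$$

Since $\tanh(s+1)-\tanh s\ge e^{-2s-2}$ for $s\ge0$, this domain corresponds to a polydisc in $\omega$ of radius at least $1+1/D_0$. On it, $F_2-W$ has oscillation at most $c$. Moreover $|X|\le c\bar\delta^2|\dot\ell|$ there, because $|\dot\ell|\ge1+\nu$ and $\dot r/r=\delta(\kappa\ell+\dot\ell)/\sinh(2\delta\ell)$. Cauchy's estimate and (2.1) give

$$
|X|+|\operatorname{div}X|\le D_0|\dot\ell|,\qquad|\nabla Y|\le D_0e^{-k/D_0}\qquad\text{on }\overline{\mathbb D}{}^n. \tag{3.12}
$$

*Step 4: No inflow.* Let $\omega\in\overline{\mathbb D}{}^n$ with $|\omega_i|=1$, and let $\xi=\chi(t,\omega)$. By (3.11),

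$$
|b_W(t,\xi)-b_W(t,\operatorname{Re}\xi)|\le L/\delta\le\kappa/(4\delta)\le\tfrac14 .
$$

Both $b_W(t,\operatorname{Re}\xi)$ and $\dot{\hat x}$ are real. By (c) and (3.11), the coordinate $z_i$, moving with velocity $(b_W-\dot{\hat x})_i$, satisfies the hypotheses of Lemma 2.2. Since

$$
|\omega_i|^2=\frac{\tanh(\psi(\delta z_i)/2)}{\tanh(\delta\ell)},
$$

the lemma gives $\operatorname{Re}(\bar\omega_iX_i)\ge0$. Apply the divergence theorem in $\mathbb R^{2n}$ to $|Z|^2X$. The boundary flux is nonnegative, so

$$
\operatorname{Re}\langle X\cdot\nabla Z,Z\rangle\ge-\sup|\operatorname{div}X|\,\|Z\|^2\ge-D_0|\dot\ell|\,\|Z\|^2. \tag{3.13}
$$

No factor $k$ appears in this bound.

*Step 5: Conclusion.* By (3.7) and (3.9), $|\nabla Z|^2\le\|Z\|$. Inserting this, (3.12) and (3.13) into (3.10), we obtain

$$
\tfrac d{dt}\|Z\|^2\le D_0|\dot\ell|\,\big(\|Z\|^2+e^{-2k/D_0}\big).
$$

Since $\int_{\mathcal I}|\dot\ell|\le\rho$, Gronwall's lemma gives $\|Z\|\le\exp(D_0-k/D_0)$.

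Estimate (3.8) with $|\alpha|=1$ gives $|\nabla W(t,\hat x)|\le D_0\|Z\|$. Strong convexity on $|\xi-\hat x_{\rm M}|\le\sigma_0$ then gives

$$
|\hat x-\hat x_{\rm M}|\le c\Delta+D_0\|Z\|.
$$

Now fix $D_0$ and take $C$ large. For $k\ge D^3$ we have

$$
D_0\|Z\|\le e^{-k/D}\le\exp(-k^{2/3}).
$$

Together with (3.8), this proves (3.6) and shows that (3.9) holds with all bounds halved. The solution thus stays in a compact set on which $\mathbf P_2$ is invertible, and the maximal interval is all of $\mathcal I$. ∎

**Proof of Theorem 3.4.** Choose $\gamma>0$ with $\Pi\ge\gamma I$, and put $\bar\rho=\max|\hat x_{\rm M}|$. Define $\ell$ and $\rho$ by

$$
-\dot\ell=1+\nu+\Lambda(2+\bar\rho+\ell),\qquad\ell(T)=1,\qquad\rho=\bar\rho+\ell(0)+2. \tag{3.14}
$$

Then (c) holds for $W=V$ and every $\sigma\le1$. Lemma 3.9(b) provides $\sigma$ and $K$ for (a), after decreasing $\sigma$ so that $f,h$ extend as well. We have $\Delta=0$, and both left sides in (3.5) vanish. The estimates follow from (3.6) and Cauchy bounds for $V$. Finally, for $\kappa=\sqrt{\log\log k}$ we have $\kappa e^{\kappa T}=o(\log k)$, so $D=k^{o(1)}$. ∎

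**Proof of Theorem 3.5.** On each window $\mathcal I_j=[t_j,t_{j+1}]$, $t_j=j\tau$, we compare the filter with the exact HJB solution issuing from its own state. That solution forgets the inherited error and becomes holomorphic on a larger domain. All constants below are independent of $j$ and $k$.

*Step 1: Choice of domains.* Choose $\gamma>0$ with $\Pi\ge2\gamma I$, and $\tau$ with $Me^{-\lambda\tau}\le1/(12n)$. Solve (3.14) on an interval of length $\tau$, with $\bar\rho=\sup|\hat x_{\rm M}|$, with $\sup\nu$ in place of $\nu$, and with $\Lambda+1$ in place of $\Lambda$. Call the resulting radius $\rho_1$, and put $\rho=4M(\Lambda/\lambda+\rho_1)$.

For real $\xi$, estimate (3.3) gives $|\Phi_{t_j,t}(\xi)|\le\rho/2$ in two cases: if $t\in\mathcal I_j$ and $|\xi|\le\rho_1$, and if $t=t_{j+1}$ and $|\xi|\le3\rho$.

By Lemma 3.9(b) and Gronwall's lemma, the maps $\Phi_{t_j,t}$, $t\in\mathcal I_j$, extend holomorphically to a fixed neighborhood of the real box $|\xi|\le3\rho$, with uniformly bounded second derivatives. For small $\sigma_*=1/\delta_*\le1$ set

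$$
U_0=U(\rho,\sigma_*/3),\qquad U_1=U(3\rho,\sigma_*),\qquad U_2=U\big(\rho_1,\sigma_*/(12M)\big).
$$

Fix $\sigma_*$ so small that $f,h,\nabla V$ are holomorphic and bounded on $U_1$, and that there

$$
|D\Phi_{t_j,t}|\le2M\quad(t\in\mathcal I_j),\qquad|D\Phi_{t_j,t_{j+1}}|\le1/(6n).
$$

On $\mathcal I_j\times U_2$ and on $\{t_{j+1}\}\times U_1$ we then have $|\Phi_{t_j,t}(\xi)-\Phi_{t_j,t}(\operatorname{Re}\xi)|\le\sigma_*/6$. Both sets are therefore contained in the relatively open set

$$
\mathcal D=\{(t,\xi)\in\mathcal I_j\times U_1:\ \operatorname{dist}(\Phi_{t_j,t}(\xi),\mathbb C^n\setminus U_0)>\sigma_*/7\}.
$$

*Step 2: Exact evolution of a perturbation.* Let $E_0$ be holomorphic on $U_0$ and real at real points, with $|\nabla E_0|\le\epsilon$ for a small $\epsilon$. We solve

$$
\partial_tE+b\cdot\nabla E+\tfrac12\nabla E\cdot B\nabla E=0,\qquad E(t_j)=E_0, \tag{3.15}
$$

on $\mathcal D$ by characteristics. Given $(t,\xi)\in\mathcal D$ and $|q|\le3nM\epsilon$, integrate

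$$
\dot x=b(s,x)+Bd,\qquad\dot d=-J_b(s,x)^\top d,\qquad(x,d)(t)=(\xi,q)
$$

backward to $t_j$. Then $q=\Psi^\top d(t_j)$, where $\Psi$ is the transition matrix of $J_b(s,x(s))$ from $t$ to $t_j$. Both $x(t_j)$ and $\Psi$ are holomorphic in $(\xi,q)$ and uniformly Lipschitz in $q$. For $q=0$ they equal $\Phi_{t_j,t}(\xi)$ and $D\Phi_{t_j,t}(\xi)$.

The initial condition $d(t_j)=\nabla E_0(x(t_j))$ is the fixed point equation

$$
q=\Psi^\top\nabla E_0(x(t_j)).
$$

We have $|\Psi^\top|\le n|\Psi|$, and $\nabla^2E_0(x(t_j))=O(\epsilon)$ by Cauchy's estimate. For small $\epsilon$ the right side is thus a contraction of the ball $|q|\le3nM\epsilon$. Its fixed point is holomorphic in $\xi$ and real for real $\xi$. At $t=t_{j+1}$ it satisfies $|q|\le(\frac16+O(\epsilon))\epsilon\le\epsilon/2$.

By the first variation formula, $E(t,\xi)=E_0(x(t_j))+\frac12\int_{t_j}^td\cdot Bd\,ds$ solves (3.15), with $\nabla E=q$. So $W=V+E$ is a holomorphic solution on $\mathcal D$ with

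$$
|\nabla W-\nabla V|\le3nM\epsilon\ \text{ on }\mathcal I_j\times U_2,\qquad|\nabla W-\nabla V|\le\epsilon/2\ \text{ on }\{t_{j+1}\}\times U_1. \tag{3.16}
$$

For small $\epsilon$, hypotheses (a)–(c) of Proposition 3.10 hold for $W$ on $\mathcal I_j\times U_2$, with uniform constants. Fix the corresponding $C$, a value $\kappa\ge C$, and $D$.

*Step 3: The reset.* Suppose that at $t_j$ we have $|\hat x-\hat x_{\rm M}|\le1/C$ and $P_\alpha=\partial^\alpha W_j(\hat x)$ for $1\le|\alpha|\le k$. Here $W_j$ is holomorphic on $U_0$ and real at real points, and

$$
\epsilon_j=\sup_{U_0}|\nabla W_j-\nabla V(t_j,\cdot)|
$$

is small. For $j=0$ this holds with $W_0=V(0,\cdot)$ and $\epsilon_0=0$.

Let $W$ be the solution from Step 2 with $E_0=W_j-V(t_j,\cdot)$. By Proposition 3.10 the filter exists on $\mathcal I_j$, satisfies (3.6), and

$$
|\hat x-\hat x_{\rm M}|\le3nMC\epsilon_j+e^{-k/D}. \tag{3.17}
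$$

Now work at time $t_{j+1}$. Let $F$ be the function from the proof of Proposition 3.10 just before the reset. Put $k'=\lfloor\varepsilon k\rfloor$ and $\mathcal E=\mathcal E_{k'}^{\delta_*,\hat x}$. By Lemma 2.1, the reset state consists of the derivatives of $W_{j+1}=\mathcal EF$ at $\hat x$.

Since $|\hat x|\le\rho_1\le\rho/4$ and $\rho\ge12$, the inclusions (2.2) give

$$
U_0\subset\hat x+\mathcal O(\delta_*,2\rho)\subset\Omega:=\hat x+\mathcal O(\delta_*,2\rho+1)\subset U_1 .
$$

By (2.1) and Cauchy's estimates, there are $c\ge1$ and $\theta_*<1$ such that every bounded holomorphic $g$ on $\Omega$ satisfies

$$
\sup_{U_0}|\nabla(\mathcal Eg-g)|\le c\,\theta_*^{k'}\sup_\Omega|g-g(\hat x)|,\qquad\sup_{U_0}|\nabla\mathcal Eg|\le c\sup_\Omega|g-g(\hat x)|. \tag{3.18}
$$

Decompose

$$
W_{j+1}-V=(W-V)+(\mathcal EW-W)+\mathcal E(F-W).
$$

The first two terms are controlled by (3.16) and (3.18). In the third we may replace $F-W$ by its Taylor polynomial of degree $k'$ at $\hat x$. By (3.6), the nonconstant part of this polynomial is bounded on $\Omega$ by $c^{k'}e^{-k/D}$. With a larger $c$, independent of $\varepsilon$, it follows that

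$$
\epsilon_{j+1}\le\tfrac12\epsilon_j+c\,\theta_*^{k'}+c^{k'}e^{-k/D}.
$$

Choose $\varepsilon\in(0,1)$ with $\varepsilon\log c\le1/(2D)$. There is $\theta\in(e^{-1/D},1)$ such that the last two terms add up to at most $\theta^k/2$ for all large $k$. For such $k$, induction gives $\epsilon_j\le\theta^k$ for all $j$, while (3.17) preserves the condition $|\hat x-\hat x_{\rm M}|\le1/C$. The assertion now follows from (3.17). ∎

**Proof of Theorem 3.6.** Take $\sigma$ from Lemma 3.9(a), so small that $f,h$ also have bounded extensions to the set described there. Let $\bar b$ bound $|b|$ on that set, and choose $\gamma>0$ with $\Pi\ge\gamma I$. Take $N$ so large that on each interval $[t_j,t_{j+1}]$, $t_j=jT/N$,

$$
|\hat x_{\rm M}(t)-\hat x_{\rm M}(t_j)|\le\sigma,\qquad\int_{t_j}^{t_{j+1}}(1+\nu+\bar b)\,ds\le\sigma .
$$

After moving the origin to $\hat x_{\rm M}(t_j)$, Proposition 3.10 applies with $W=V$, $\rho=5\sigma$, $\Delta=0$ and $\ell(t)=2\sigma-\int_{t_j}^t(1+\nu+\bar b)\,ds$. Fix $C,\kappa,\bar\delta,D$ common to all intervals, and choose $\varepsilon$ with $\varepsilon\log(8C\bar\delta)\le1/D$. Then

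$$
(8\bar\delta)^{k_{j+1}}e^{-k_j/D}\le C^{-k_{j+1}}.
$$

For large $k$, conclusion (3.6) of order $k_j$ therefore implies hypothesis (3.5) of order $k_{j+1}$ on the next interval. By induction the error is at most $e^{-k_{N-1}/D}$, and $k_{N-1}\ge\varepsilon^{N-1}k-N$. ∎

## 4. Examples

### 4.1. Gradient systems with arbitrary bounded output

Let $f=\nabla\phi$ be real analytic, with $f$ and its first two derivatives bounded. Let $G=R=I$, $h(\xi)=\xi$, $\Gamma=\beta I$ and $Q=\beta^2I$. We show that Assumption 3.3 holds for every bounded measurable $y$, once $\beta$ exceeds a threshold that depends only on $f$.

For $S=V+\phi$, equation (1.2) becomes

$$
\partial_tS+\tfrac12\|\nabla S\|_2^2=N,\qquad N=\tfrac12\|f\|_2^2+\tfrac{\beta^2}2\|y-\xi\|_2^2 .
$$

The Hessian of $N$ does not depend on $y$. For large $\beta$ its eigenvalues lie in $(\beta^2/4,4\beta^2)$, and $\|J_f\|_2\le\beta/4$. Along the characteristics $\ddot x=\nabla N$, the Riccati equation $\dot\Sigma=\nabla^2N-\Sigma^2$ with $\Sigma(0)=\beta I+J_f$ then preserves the bounds $\frac\beta2I\le\Sigma\le2\beta I$.

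The Jacobian of the map $x(0)\mapsto x(t)$ solves $\dot J=\Sigma J$, so its inverse is bounded. By Hadamard's theorem [8], a $C^1$ map of $\mathbb R^n$ with this property is a diffeomorphism. The characteristics thus define a global solution with Hessian $\Sigma$, which equals $V+\phi$ by the usual verification argument.

Now $b=\nabla S$, which gives Assumption 3.3(ii) with $\lambda=\beta/2$. Also $\frac\beta4I\le\nabla^2V\le3\beta I$. Finally, the equation $\partial_tb(t,0)=-\nabla^2S(t,0)\,b(t,0)+\nabla N(t,0)$ shows that $b(t,0)$ is bounded. This gives the growth bound and, by uniform convexity, boundedness and continuity of $\hat x_{\rm M}$.

### 4.2. Divergence of the higher order extended Kalman filters

Consider a scalar state observed by a position sensor and a sensor with values on the unit circle:

$$
f(\xi)=\xi,\quad G=0,\quad x_0=0,\quad\Gamma=\tfrac12,\quad h(\xi)=\Big(\xi,\frac{1-\xi^2}{1+\xi^2},\frac{2\xi}{1+\xi^2}\Big),\quad Q=\operatorname{diag}\big(1,\tfrac1{10},\tfrac1{10}\big). \tag{4.1}
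$$

Let $y=(y_1,y_2,0)$ be smooth and bounded, with $0<y_2\le1$ on $[0,1)$ and $y_2=0$ afterwards, and with $y_1=0$ on $[0,1]$ and $y_1>0$ afterwards. Normalize $y_1$ so that

$$
a(t)=\int_0^te^{s-t}y_1(s)\,ds\quad\text{satisfies}\quad a(2)=3 .
$$

This is the output of the trajectory $x\equiv0$ under a bounded smooth measurement error.

**Theorem 4.1.** *For these data Assumption 3.3 holds, and $V(t,\cdot)$ is real analytic with $\frac3{10}\le\partial_\xi^2V\le\frac7{10}$. For all large $k$, HOEKF-$k$ either has no solution on $[0,2]$, or its error at $t=2$ exceeds $2$. For all large $k\equiv0,1\pmod4$ it has no solution on $[0,2]$.*

*Proof.* We omit additive terms that depend only on $t$. Put $g(\xi)=2\xi^2/(1+\xi^2)$. Since $h_2^2+h_3^2=1$, equation (1.2) and its solution are

$$
\partial_tV+\xi\,\partial_\xi V=\tfrac12\xi^2-y_1\xi+\tfrac1{10}y_2\,g(\xi), \tag{4.2}
$$

$$
V(t,\xi)=\tfrac14\xi^2-a(t)\xi+\tfrac1{10}\int_0^ty_2(s)\,g(e^{s-t}\xi)\,ds. \tag{4.3}
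$$

From $|g''|\le4$ we get $|\partial^2_\xi V-\frac12|\le\frac15$. Assumption 3.3 follows because $a$ is bounded and $\Phi_{s,t}(\xi)=e^{s-t}\xi$. From $|g'|\le2$ we get

$$
\partial_\xi V(2,\xi)\le\tfrac\xi2-3+\tfrac15<0\quad\text{for }\xi\le5, \tag{4.4}
$$

so $\hat x_{\rm M}(2)>5$.

Let $F=\sum_{j=2}^kP_j(\xi-\hat x)^j/j!$ be the polynomial carried by HOEKF-$k$. On $[0,1]$ the innovation $u$ vanishes at $\hat x=0$. By uniqueness, $\hat x=0$ there, and $F$ is the Taylor polynomial of $V$ at $0$.

On $[1,2]$ the residual of $F$ in (4.2) is a polynomial of degree at most $k$. By (3.1) its derivatives of orders $1,\dots,k$ vanish at $\hat x$, so it is constant in $\xi$. As long as the filter exists, $F$ is therefore given by (4.3) with $g$ replaced by its Taylor polynomial of degree $k$ at $0$.

With $N=\lfloor k/2\rfloor$, that polynomial is $g-(-1)^Nr_N$, where $r_N(\xi)=\xi^{2N}g(\xi)$. Hence, for $t\in[1,2]$,

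$$
\partial_\xi F=\partial_\xi V-(-1)^NR_N,\qquad R_N(t,\xi)=\tfrac1{10}\int_0^1y_2(s)\,e^{s-t}\,r_N'(e^{s-t}\xi)\,ds .
$$

We have $R_N\ge0$ for $\xi\ge0$. Since $3e^{s-2}>1$ for $s$ near $1$, we also have $R_N(t,3e^{t-2})\to\infty$ as $N\to\infty$, uniformly in $t\in[1,2]$.

For large $k$, the function $\partial_\xi F$ thus has no zero on the curve $\xi=3e^{t-2}$. The estimate $\hat x$ is a continuous curve of zeros of $\partial_\xi F$ with $\hat x(1)=0$. If it exists up to $t=2$, then $\hat x(2)<3$, and the error exceeds $2$.

For $t>1$ we have $\partial_\xi F(t,0)=-a(t)<0$. Together with $\partial_\xi^2F(1,0)>0$, this shows that $\hat x$ becomes and remains positive. If $N$ is even, (4.4) gives $\partial_\xi F(2,\cdot)\le\partial_\xi V(2,\cdot)<0$ on $[0,3]$. No zero is available at $t=2$, so the solution cannot exist up to that time. ∎

For the same data, the conformal filters converge on every finite horizon by Theorem 3.4. With resets they converge on $[0,\infty)$ by Theorem 3.5.

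### 4.3. Smooth systems

In (4.1) replace $h$ by $(\xi,\sin\phi(\xi),\cos\phi(\xi))$. Here $\phi\in C^\infty(\mathbb R;[0,1])$ vanishes for $\xi\le1$, has $\phi'>0$ for $\xi>1$, and satisfies $|(\sin\phi)''|\le1$. Consider the outputs $y^\pm=(y_1,\pm y_2,0)$.

**Proposition 4.2.** *Both outputs satisfy Assumption 3.3, except for analyticity of $h$. There is $c>0$ with the following property. For every $k\ge2$ and every locally Lipschitz closure $P_{k+1}=\Theta(t,\hat x,P_2,\dots,P_k,y(t))$ of (3.1), at least one of the two filters fails to exist on $[0,2]$ or has error at least $c$ at $t=2$.*

*Proof.* The value functions $V^\pm$ are given by (4.3) with $\mp\sin\phi$ in place of $g$. They are uniformly convex, and the assumptions follow as before. Moreover $\partial_\xi V^+(2,6)<0<\partial_\xi V^-(2,6)$, so $\hat x^-_{\rm M}(2)<6<\hat x^+_{\rm M}(2)$.

On $[0,1]$ both filters have the solution $\hat x=0$, $P_2=\frac12$ and $P_j=0$ for $3\le j\le k$, because the closure is multiplied by $u=0$. From $t=1$ on they receive the same input, so they coincide as long as they exist. Take $c=\frac12(\hat x^+_{\rm M}(2)-\hat x^-_{\rm M}(2))$. ∎

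## 5. Conclusion & Outlook

Raising the order of the extended Kalman filter does not always recover the Mortensen observer. For analytic systems under Assumption 3.2, one additional linear term in the equation of highest order does, at a geometric rate and for disturbances of any size. The same stability estimate gives convergence for all times under Assumption 3.3, using resets, and under local regularity, using a decreasing order.

Several questions remain. The counterexample has $G=0$, a rational output map and a disturbance that is not small. It does not contradict the local convergence suggested in [3], and it does not decide the behavior of HOEKF-$k$ for the polynomial systems tested there. All convergence results above require a continuous nondegenerate observer, so jumps between competing minima are not covered. Finally, the conformal filter has not been tested numerically. Practical use would need sharper rules for $\delta$ and tensor methods such as those in [12].

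## References

[1] H. Bateman, *The polynomial of Mittag-Leffler*, Proc. Natl. Acad. Sci. USA, 26 (1940), pp. 491–496.

[2] T. Breiten, K. Kunisch, and J. Schröder, *Numerical realization of the Mortensen observer via a Hessian-augmented polynomial approximation of the value function*, SIAM J. Sci. Comput., 47 (2025), pp. A181–A206.

[3] T. Breiten, J. Ramme, and J. Schröder, *Approximations of the Mortensen observer using higher order extended Kalman filters*, arXiv:2604.25643, 2026.

[4] T. Breiten and J. Schröder, *Local well-posedness of the Mortensen observer*, ESAIM Control Optim. Calc. Var., 30 (2024).

[5] W. H. Fleming, *Deterministic nonlinear filtering*, Ann. Sc. Norm. Super. Pisa Cl. Sci., 25 (1997), pp. 435–454.

[6] W. H. Fleming and W. M. McEneaney, *A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering*, SIAM J. Control Optim., 38 (2000), pp. 683–710.

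[7] H. Grad, *On the kinetic theory of rarefied gases*, Comm. Pure Appl. Math., 2 (1949), pp. 331–407.

[8] J. Hadamard, *Sur les transformations ponctuelles*, Bull. Soc. Math. France, 34 (1906), pp. 71–84.

[9] P. Henrici, *An algorithm for analytic continuation*, SIAM J. Numer. Anal., 3 (1966), pp. 67–78.

[10] A. J. Krener, *Minimum energy estimation and moving horizon estimation*, in 54th IEEE Conference on Decision and Control, 2015, pp. 4952–4957.

[11] M. Kurisaki, *Finite-dimensional recursions for small-noise expansions in nonlinear filtering*, arXiv:2609.18229, 2026.

[12] B. Kramer, S. Gugercin, J. Borggaard, and L. Balicki, *Scalable computation of energy functions for nonlinear balanced truncation*, Comput. Methods Appl. Mech. Eng., 427 (2024), 117011.

[13] R. E. Mortensen, *Maximum-likelihood recursive nonlinear filtering*, J. Optim. Theory Appl., 2 (1968), pp. 386–394.

[14] L. Nirenberg, *An abstract form of the nonlinear Cauchy-Kowalewski theorem*, J. Differential Geom., 6 (1972), pp. 561–576.

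[15] J. Picard, *Efficiency of the extended Kalman filter for nonlinear systems with small noise*, SIAM J. Appl. Math., 51 (1991), pp. 843–885.

[16] L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, BIT Numer. Math., 60 (2020), pp. 901–915.

[17] M. Zhu, H. Higuchi, H. Iwakiri, K. Nakamura, N. Sueishi, S.-Y. Tseng, and S. Tsutsui, *Fixing divergence in Carleman linearization via analytical continuation*, arXiv:2607.05873, 2026.
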